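\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{fullpage}

\newcommand{\eps}{\epsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\load}{\operatorname{load}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Truthful Distributed $(2+\eps)$-Approximation for Weighted Vertex Cover in $O(\log\Delta/\log\log\Delta)$ Rounds for Fixed $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertex cover algorithm is \emph{monotone} if a vertex cannot leave the cover by lowering its own weight. This is the condition under which payments can make the vertices report their weights truthfully. For every fixed $\eps>0$ and known degree bound $\Delta$, we give a deterministic monotone $(2+\eps)$-approximation for Minimum Weight Vertex Cover that takes $O(\log\Delta/\log\log\Delta)$ rounds in the CONGEST model. This dependence on $\Delta$ is optimal even without monotonicity, whereas the previous distributed mechanism has a running time at least linear in $\Delta$. Truthful payments can be computed within the same bound, deterministically, in the LOCAL model. If an upper bound on the weights is known, a randomized variant is truthful in expectation, has expected ratio $2+\eps$, and runs entirely in CONGEST.
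\end{abstract}

\section{Introduction}

An instance of Minimum Weight Vertex Cover (MWVC) consists of a graph $G=(V,E)$ and a weight $b(v)>0$ for each vertex. We seek a set of vertices of least total weight that meets every edge. Suppose that $b(v)$ is a \emph{bid}: the cost of serving in the cover is known only to $v$, and $v$ reports whatever is most profitable. An algorithm is \emph{monotone} if, for all fixed bids of the other vertices, a vertex that is selected with some bid is also selected with every smaller bid. Payments can make honest bidding a dominant strategy only if the algorithm is monotone. In that case it suffices to pay each selected vertex the threshold above which it would be rejected, provided that this threshold is finite~\cite{Mye81,AT01}.

We study monotone algorithms that run on the network $G$ in synchronous rounds. Messages have unbounded length in the LOCAL model and $O(\log n)$ bits in the CONGEST model, where $n=|V|$. Local computation is unrestricted. Throughout, the vertices know an integer $\Delta\ge4$ that bounds all degrees. For statements about CONGEST, bids lie in $[1,W]$, and $W$, $\Delta$ and $1/\eps$ are at most polynomial in $n$. As in the \emph{trusted} model of Hirvonen and Ranjbaran~\cite{HR24}, a vertex may lie about its weight but does not tamper with the protocol.

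Without incentives, the complexity of a $(2+\eps)$-approximation for fixed $\eps$, as a function of $\Delta$, is $\Theta(\log\Delta/\log\log\Delta)$. The lower bound is due to Kuhn, Moscibroda and Wattenhofer~\cite{KMW16}. The upper bound is due to Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17}, and its dependence on $\eps$ was improved by Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18,BEKS19}. These algorithms are fast because a vertex scales its offers to its own weight. As a result, a bid affects the neighbors from the first round, and the effect returns to the bidder. Appendix~\ref{app:example} gives a tree on which the algorithm of~\cite{BEKS18} rejects a vertex that bids $1000$ and selects it if it bids $1010$.

We ask whether the optimal running time can be achieved when the vertices choose which weights to report, and show that it can. Our main result is a deterministic monotone $(2+\eps)$-approximation in CONGEST, for $\eps\in(0,1]$, whose round complexity is
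\[
O\left(\frac{\log\Delta}{\log\log\Delta}+\eps^{-4}\log^{2/3}\Delta\right).
\]
The algorithm needs no identifiers, and in each round a vertex sends one message to all its neighbors. We obtain the following.
\begin{enumerate}
\item For $\eps\ge(\log\Delta)^{-1/13}$, the bound is $O(\log\Delta/\log\log\Delta)$. It matches the lower bound of~\cite{KMW16}, which applies to all algorithms, monotone or not.
\item In the LOCAL model, there is a deterministic truthful mechanism with the same ratio and round complexity, payments included.
\item In the CONGEST model with known $W$, there is a randomized mechanism with the same round complexity, payments included. It is truthful in expectation and has expected ratio $2+\eps$.
\end{enumerate}
We do not obtain ratio exactly $2$, a logarithmic dependence on $1/\eps$, or deterministic payments with short messages.

The algorithm follows the local ratio approach: it raises edge variables and selects the vertices whose weight is nearly used up. Three ingredients control the effect of a bid on its own bidder.

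First, most of the rounds are spent in a stage in which each edge variable is a tiny fraction of the weight of either endpoint. One vertex can then perturb the others only slightly. The danger is that the perturbation grows from round to round. We arrange that it is amplified only $O(\sqrt{\log\Delta})$ times. This allows the stage to continue until, for fixed $\eps$, the effective degree is $2^{O(\log^{5/8}\Delta)}$.

Second, the remaining instance is sparse enough to afford a slower method. We approximate a fixed point of a contraction. Here one vertex can have a large effect on its neighbors, but we prove that the net effect on the vertex itself has the correct sign.

Third, the two stages give a score that is monotone up to a very small error. We remove the error by comparing the score with a threshold that rises slowly with the bid.

\paragraph{Related Work}
The sequential $2$-approximation of Bar-Yehuda and Even~\cite{BE81,BE85} handles the edges one at a time. Elkind, Goldberg and Goldberg~\cite{EGG07} observe that it is monotone whenever the order of the edges is independent of the bids. Scheduling the edges by the edge coloring of~\cite{PR01} gives a monotone algorithm with $O(\Delta+\log^*n)$ rounds.

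The closest work is that of Hirvonen and Ranjbaran~\cite{HR24}, who introduced local distributed mechanisms and showed that threshold payments cost no additional time in LOCAL. They give a local ratio mechanism for MWVC. The running times of their mechanisms contain a term linear in $\Delta$. They ask in general whether a sublinear dependence is possible, and whether truthfulness has a cost in locality for some natural problem. Our result shows that $(2+\eps)$-approximate MWVC, with fixed $\eps$, has no such asymptotic cost in terms of $\Delta$. Mechanisms in the related model of local computation algorithms are studied in~\cite{HMV13}.

If a dependence on $W$ is acceptable, a folklore method is already sublinear in $\Delta$. Start all edge variables at $1/\Delta$, and repeatedly multiply those of the uncovered edges by $1+\Theta(\eps)$. This is a clock auction in the sense of~\cite{MS20}. It is monotone because a bid has no effect until its bidder is selected, and it takes $O(\eps^{-1}\log(\Delta W))$ rounds. Table~\ref{tbl} compares the deterministic bounds. In terms of $n$, and without incentive guarantees, Davies-Peck~\cite{DP26} gives a randomized LOCAL algorithm with $O(\log n/\log^2\log n)$ rounds for fixed $\eps$.

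Several of our tools have earlier sources. Raising edge variables by a large factor, and charging each delay to progress at an endpoint, comes from~\cite{BCS17,BEKS19}. Scaling offers by a level that measures the weight already used comes from~\cite{BEKS18}. Our second stage is a damped matrix scaling iteration, whose contraction argument is of the kind used in~\cite{CPSV18}. Absorbing a small violation of monotonicity into a strictly monotone term appears, in a Bayesian setting, in~\cite{HL10}. The randomized payments follow Babaioff, Kleinberg and Slivkins~\cite{BKS15}.

\begin{table}[t]
\centering\small
\begin{tabular}{|llll|}
\hline
monotone & ratio & rounds & source\\
\hline
not claimed & $2+\eps$ & $O(\eps^{-1}\log\Delta/\log\log\Delta)$ & \cite{BCS17}\\
no & $2+\eps$ & $O(\log\Delta/\log\log\Delta+\log\eps^{-1}\log\Delta/\log^2\log\Delta)$ & \cite{BEKS18}\\
not claimed & $2+\eps$ & $O(\log\Delta/\log\log\Delta+\log\eps^{-1}\log^{0.001}\Delta)$ & \cite{BEKS19}\\
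not claimed & $2$ & $O(\log n)$ & \cite{BEKS19}\\
yes & $2$ & $O(\Delta+\log^*n)$ & \cite{EGG07,PR01}, cf.~\cite{HR24}\\
yes & $2+\eps$ & $O(\eps^{-1}\log(\Delta W))$ & folklore\\
yes & $2+\eps$ & $O(\log\Delta/\log\log\Delta+\eps^{-4}\log^{2/3}\Delta)$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Deterministic distributed algorithms for MWVC. The bounds count the rounds needed to select the cover. The last two rows assume that $\Delta$ is known.}
\label{tbl}
\end{table}

\section{A monotone local ratio template}\label{sec:template}

This section reduces our task to computing scores that are almost monotone. Isolated vertices are never selected, so we assume that there are none. We write $\log$ for the binary logarithm and $x_+$ for $\max\{x,0\}$. Set
\[
\alpha=1/\ceil{40/\eps},\qquad L=\ceil{\log_{1+\alpha}(\Delta/\alpha)}.
\]
Each bid is rounded up to $w(v)=(1+\alpha)^{k(v)}$, where $k(v)=\ceil{\log_{1+\alpha}b(v)}$. Until the end of Section~\ref{sec:alg}, ``weight'' means the rounded weight. The \emph{rank} of $v$ is
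\[
j(v)=k(v)-\max_{u\in N(v)}k(u).
\]
For $y\colon E\to\mathbb R_{\ge0}$, let $\load_y(v)=\sum_{f\ni v}y(f)/w(v)$.

A \emph{scoring rule} assigns a number $\hat\sigma(v)\in[0,1]$ to every vertex, as a function of the graph and the rounded weights. We call it \emph{good} if the following hold on every instance.
\begin{enumerate}
\item[(S1)] Every edge has an endpoint $v$ with $\hat\sigma(v)\ge1-\alpha$.
\item[(S2)] There is a $y\ge0$ with $\hat\sigma(v)-4\alpha\le\load_y(v)\le1+4\alpha$ for all $v$.
\item[(S3)] Increasing $w(v)$, with all other weights fixed, increases $\hat\sigma(v)$ by at most $\alpha/L$.
\end{enumerate}

\begin{theorem}\label{thm:template}
For a good scoring rule, selecting
\begin{equation}\label{eq:rule}
C=\{v:\hat\sigma(v)\ge1-2\alpha+\alpha j(v)/L\}
\end{equation}
is a monotone $(2+\eps)$-approximation for MWVC.
\end{theorem}

\begin{proof}
\emph{Monotonicity.} Suppose that $v\in C$ lowers its bid. If $k(v)$ is unchanged, so is the outcome. Otherwise the threshold of $v$ in~\eqref{eq:rule} drops by at least $\alpha/L$, while its score drops by at most $\alpha/L$ by (S3). Hence $v$ stays in $C$.

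\emph{Feasibility.} Let $y$ be as in (S2), and let $\hat\sigma(v)\ge1-\alpha$. Then
\[
(1-5\alpha)w(v)\le\sum_{f\ni v}y(f)\le(1+4\alpha)\Delta\max_{u\in N(v)}w(u).
\]
Since $\alpha\le1/40$, this implies $w(v)\le(\Delta/\alpha)\max_{u\in N(v)}w(u)$. So $j(v)\le L$ and $v\in C$. By (S1), $C$ is a vertex cover.

\emph{Cost.} A vertex of $C$ with $j(v)>-L$ has score at least $1-3\alpha$, and therefore load at least $1-7\alpha$. For each $v$ with $j(v)\le-L$, add $(1-\load_y(v))_+\,w(v)$ to the edge from $v$ to a heaviest neighbor $u$. This amount is at most $\alpha w(u)/\Delta$. Call the result of all these additions $y'$. Under $y'$, every vertex of $C$ has load at least $1-7\alpha$, and every vertex $v$ has load at most $\max\{1,\load_y(v)\}+\alpha\le1+5\alpha$. For any vertex cover $C^*$,
\[
(1-7\alpha)\,b(C)\le2\sum_{f\in E}y'(f)\le2(1+5\alpha)\,w(C^*)\le2(1+5\alpha)(1+\alpha)\,b(C^*).
\]
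For $\alpha\le1/40$, the resulting ratio is at most $2+32\alpha\le2+\eps$.
\end{proof}

\section{A fast distributed scoring rule}\label{sec:alg}

Algorithm~\ref{alg} computes a good scoring rule. Its first stage uses the parameters
\begin{gather*}
K=\ceil{2\log^{1/8}\Delta},\qquad M=\ceil{\sqrt{\log_K\Delta}},\qquad T=M^2,\qquad \rho=\frac{\alpha}{MK},\\
A=\frac{2}{\alpha\rho},\qquad B=\frac{\ln\Delta}{\alpha},\qquad h(x)=Ax+B(x-1)_+ .
\end{gather*}
The precision and the second stage are governed by
\begin{gather*}
X=A+B+L/\alpha,\qquad\delta=X^{-10},\qquad\eta=\delta X^{-5M},\\
R=\ceil{\log_{1+\alpha}(e^{4A}/\eta)},\qquad T'=\ceil{7(R+1)\ln X}.
\end{gather*}
The number $X$ serves as a common upper bound. As $A=2MK/\alpha^2$, it is at least each of $6400$, $M/\alpha$, $2/\alpha$ and $1/\rho$. Consequently,
\begin{equation}\label{eq:params}
\eta\le\min\{\rho,\alpha/2\},\qquad R\le1+\frac2\alpha(4A+15M\ln X)\le1+38X^2\le X^3 .
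\end{equation}

\paragraph{Overview of Algorithm~\ref{alg}}
The first stage has $T$ iterations, grouped into $M$ \emph{phases} of $M$ iterations. Every vertex has a \emph{price} $P_t(v)$, initially $1$, and a \emph{load} $\ell_t(v)$, initially $0$. In iteration $t=0,\dots,T-1$, the variable of the edge $\{u,v\}$ grows by
\begin{equation}\label{eq:flow}
\Lambda_t\,\frac{\min\{w(u),w(v)\}}{P_t(u)P_t(v)},\qquad\text{where }\Lambda_t=\eta K^{t+1-T}\le\eta .
\end{equation}

A vertex also tracks what it would have done with a larger weight, had it received the same messages. It keeps a \emph{copy} $(v,\omega)$, with its own price and load, for each $\omega\in\Omega(v)=\{w(v)(1+\alpha)^i:i=0,1,\dots\}$. Only the \emph{real} copy, with $\omega=w(v)$, sends messages, and $P_t(v)$ and $\ell_t(v)$ refer to it. The \emph{supply} of a copy is
\begin{equation}\label{eq:supply}
S_t(v,\omega)=\Lambda_t\sum_{u\in N(v)}\frac{\min\{1,w(u)/\omega\}}{P_t(u)} .
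\end{equation}
In each iteration the load of the copy grows by $S_t/P_t$, which for the real copy agrees with~\eqref{eq:flow}. Its price grows by $S_t/\rho$, which keeps the next increase in load small. At the end of a phase, the price is also multiplied by $\exp(h(\ell)-h(\ell^-))$, where $\ell^-$ and $\ell$ are the loads at the start and end of the phase. This ties the price to the load. It is the only price update that amplifies errors, which is why it is performed rarely. The stage outputs the \emph{level} $a(v)$, the largest final load of a copy of $v$.

The second stage uses logarithmic prices $q(v)$. For a level $a\ge0$ and a supply $S>0$, let $Q(a,S)$ be the solution $q$ of
\begin{equation}\label{eq:Q}
q=B(a-1)_++R\ln\max\{1,\,a+Se^{-q}\}.
\end{equation}
The right-hand side is nonnegative, continuous and nonincreasing in $q$, so there is exactly one solution, and it is nonnegative. Each vertex repeatedly uses $Q$ to respond to the prices of its neighbors. Its score is its level plus the load $Se^{-q}$ of this stage, truncated at $1$.

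The listing differs from this description in two ways. It rounds the messages. It also sets the supply of very heavy copies to zero, so that only finitely many copies need to be stored.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{A monotone $(2+\eps)$-approximation for MWVC, as executed by a non-isolated vertex $v$.}
\label{alg}
Send $k(v)$ to all neighbors, and compute $j(v)$ and the weights of the neighbors\;
$P_0(v,\omega)=1$ and $\ell_0(v,\omega)=0$ for all $\omega\in\Omega(v)$\;
\For{$t=0,\dots,T-1$}{
 Send $p(v)$, which is $1/P_t(v,w(v))$ rounded down to a multiple of $1/\Delta$\;
 \ForEach{$\omega\in\Omega(v)$}{
  $S=\Lambda_t\sum_{u\in N(v)}\min\{1,w(u)/\omega\}\,p(u)$\;
  \lIf{$\omega>\Delta\max_{u\in N(v)}w(u)$}{$S=0$}
  $\ell_{t+1}(v,\omega)=\ell_t(v,\omega)+S/P_t(v,\omega)$\;
  $P_{t+1}(v,\omega)=P_t(v,\omega)+S/\rho$\;
  \If{$M$ divides $t+1$}{
   Multiply $P_{t+1}(v,\omega)$ by $\exp\bigl(h(\ell_{t+1}(v,\omega))-h(\ell_{t+1-M}(v,\omega))\bigr)$\;
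  }
 }
}
$\hat a(v)=\max_{\omega\in\Omega(v)}\ell_T(v,\omega)$ and $q_0(v)=0$\;
\For{$i=0,\dots,T'$}{
 Send $\bar q(v)$, which is $q_i(v)$ rounded down to a multiple of $\delta$\;
 $\hat S_i(v)=\sum_{u\in N(v)}\min\{1,w(u)/w(v)\}\,e^{-\bar q(u)}$\;
 $q_{i+1}(v)=Q(\hat a(v),\hat S_i(v))$\;
}
$\hat\sigma(v)=\min\{1,\ \hat a(v)+\hat S_{T'}(v)\,e^{-q_{T'}(v)}\}$\;
Join the cover if and only if $\hat\sigma(v)\ge1-2\alpha+\alpha j(v)/L$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, and let the vertices know a degree bound $\Delta\ge4$. For arbitrary positive bids, Algorithm~\ref{alg} is a deterministic monotone $(2+\eps)$-approximation for MWVC that takes
\[
O\bigl(\log\Delta/\log\log\Delta+\eps^{-4}\log^{2/3}\Delta\bigr)
\]
rounds. The first message of $v$ is the integer $k(v)$, and all later messages have $O(\log(\Delta/\eps))$ bits.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

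\paragraph{Notation.}
The \emph{ideal run} is the first stage executed with the exact supplies~\eqref{eq:supply} for all copies. Below, $P_t$, $\ell_t$, $S_t$ and $a(v)=\sup_{\omega\in\Omega(v)}\ell_T(v,\omega)$ refer to the ideal run. The symbols $\hat a$, $q_i$, $\hat S_i$ and $\hat\sigma$ refer to the actual execution. We omit the argument $(v,\omega)$ when the copy is clear. All norms are maximum norms.

\medskip
We begin with the invariants of the first stage.

\begin{claim}\label{claim:inv}
In the ideal run, every copy satisfies the following at all times.
\begin{enumerate}
\item[(i)] $S_t/P_t\le\alpha/M$.
\item[(ii)] $\ell_t\le1+3\alpha$.
\item[(iii)] $h(\ell_t-\alpha)\le\ln P_t\le h(\ell_t)+\alpha A\le h(\ell_t+\alpha)$.
\end{enumerate}
\end{claim}

\begin{proof}
Since $K^T\ge\Delta$, we have $S_0/P_0\le\Lambda_0\Delta\le K\eta\le K\rho=\alpha/M$. Prices never decrease, so $S_{t+1}\le KS_t$. Together with $P_{t+1}\ge S_t/\rho$, this gives $S_{t+1}/P_{t+1}\le K\rho$ and proves (i).

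Let $\ell^-_t=\ell_{M\lfloor t/M\rfloor}$ be the load at the latest phase boundary. By (i), a load grows by at most $\alpha$ in a phase, so $\ell_t-\alpha\le\ell_t^-\le\ell_t$. The multiplications at the ends of the phases telescope, and hence
\begin{equation}\label{eq:price}
\ln P_t=h(\ell_t^-)+\sum_{s<t}\ln\Bigl(1+\frac{S_s}{\rho P_s}\Bigr),
\end{equation}
where the sum lies between $0$ and $\ell_t/\rho$.

If $\ell_T<1+\alpha$, then (ii) holds. Otherwise, let $t_0$ be the first multiple of $M$ with $\ell_{t_0}\ge1+\alpha$. Then $\ell_{t_0}\le1+2\alpha$. For $t\ge t_0$, Equation~\eqref{eq:price} gives $P_t\ge e^{B\alpha}=\Delta$, and so $S_t/P_t\le\Lambda_t$. The remaining increase in load is at most $\sum_t\Lambda_t\le2\eta\le\alpha$, proving (ii).

By (ii), the sum in~\eqref{eq:price} is at most $2/\rho=\alpha A$. Part (iii) follows because $h$ has slope at least $A$ everywhere.
\end{proof}

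The next lemma shows that the level is close to the load of the real copy. It also bounds the effective degree that is left for the second stage.

\begin{lemma}\label{lem:level}
For every vertex $v$, we have $\ell_T(v)\le a(v)\le\ell_T(v)+3\alpha$ and $a(v)\le1+3\alpha$. Moreover, with $\kappa(u)=e^{-B(a(u)-1)_+}$,
\begin{equation}\label{eq:sparse}
\sum_{u\in N(v)}\min\{1,w(u)/w(v)\}\,\kappa(u)\kappa(v)\le\alpha(1+\alpha)^R .
\end{equation}
\end{lemma}

\begin{proof}
Compare the real copy of $v$ with any other copy of $v$, whose variables we mark with primes. By~\eqref{eq:supply}, $S'_t\le S_t$. We show by induction that $\ell'_t\le\ell_t+3\alpha$. If $\ell'_t<\ell_t+2\alpha$, the induction step follows from Claim~\ref{claim:inv}(i). Otherwise Claim~\ref{claim:inv}(iii) gives
\[
\ln P'_t\ge h(\ell'_t-\alpha)\ge h(\ell_t+\alpha)\ge\ln P_t .
\]
Then $S'_t/P'_t\le S_t/P_t$, and the gap does not grow. With Claim~\ref{claim:inv}(ii), this proves the bounds on $a(v)$.

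For every vertex $u$, Claim~\ref{claim:inv}(iii) gives $\ln P_{T-1}(u)\le h(a(u))+\alpha A\le2A-\ln\kappa(u)$. Thus $\kappa(u)\le e^{2A}/P_{T-1}(u)$. Since $\Lambda_{T-1}=\eta$, the left-hand side of~\eqref{eq:sparse} is at most
\[
\frac{e^{4A}}{\eta}\cdot\frac{S_{T-1}(v,w(v))}{P_{T-1}(v)}\le\frac{\alpha e^{4A}}{\eta}\le\alpha(1+\alpha)^R.\qedhere
\]
\end{proof}

We now show that a change in one weight, however large, barely affects the other levels. The same argument handles the rounding of the messages.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(i)] $\|\hat a-a\|\le\delta$.
\item[(ii)] Let $w'$ be obtained from $w$ by increasing the weight of $v$, and let $a'$ be the levels of the ideal run on $w'$. Then $|a'(u)-a(u)|\le\delta$ for $u\ne v$, and $a'(v)\le a(v)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compare the ideal run on $w$ with a second run, marked with primes. It is the actual execution on $w$ in part (i), and the ideal run on $w'$ in part (ii). We consider only copies that exist in both runs. In part (ii), this excludes exactly the copies $(v,\omega)$ with $\omega<w'(v)$. It suffices to prove that the final loads of each common copy differ by at most $\delta$.

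Suppose that $|\ln P_t-\ln P'_t|\le d\le1/2$ for all common copies. We claim that the supplies used by each common copy satisfy
\begin{equation}\label{eq:pert}
S'_t\le e^d(S_t+\eta)\qquad\text{and}\qquad S_t\le e^d(S'_t+\eta).
\end{equation}
In part (i), substituting the primed prices changes~\eqref{eq:supply} by a factor of at most $e^d$. Rounding then lowers it by at most $\Lambda_t\cdot\Delta\cdot(1/\Delta)\le\eta$. If the supply is instead set to zero, its unrounded value was at most $\Lambda_t\le\eta$. In part (ii), each term of~\eqref{eq:supply} that belongs to a neighbor other than $v$ changes by a factor of at most $e^d$, since the real copy of that neighbor is common. The term of $v$, if present, lies in $[0,\eta]$ in both runs. This proves~\eqref{eq:pert}.

All prices are at least $1$, so
\[
P'_t+S'_t/\rho\le e^d(P_t+S_t/\rho+\eta/\rho)\le e^{d+\eta/\rho}(P_t+S_t/\rho),
\]
and the same holds with the runs exchanged. Hence the additive update increases the bound $d$ by at most $\eta/\rho$. The load increments $s=S_t/P_t$ and $s'=S'_t/P'_t$ satisfy $e^{-2d}s-\eta\le s'\le e^{2d}(s+\eta)$. As $s+\eta\le1$ by Claim~\ref{claim:inv}(i), and $e^{2d}-1\le4d$, we get
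\[
|s'-s|\le4d+\eta .
\]

We prove by induction that after $i$ phases the loads, and the logarithms of the prices, differ by at most $\zeta_i=\eta X^{5i}$. This is clear for $i=0$. Let $i<M$. During the next phase, up to its final multiplication, the logarithms of the prices differ by at most
\[
\zeta_i+M\eta/\rho\le2X^2\zeta_i\le1/2 .
\]
At the end of that phase, the loads therefore differ by at most $\zeta_i+M(8X^2\zeta_i+\eta)\le10X^3\zeta_i$. The function $h$ is $X$-Lipschitz. So after the multiplication, the logarithms of the prices differ by at most
\[
2X^2\zeta_i+X(10X^3\zeta_i+\zeta_i)\le X^5\zeta_i .
\]
This completes the induction. The lemma follows because $\zeta_M=\delta$.
\end{proof}

We turn to the second stage. Its response function is a contraction in the logarithm of the supply.

\begin{claim}\label{claim:Q}
For $a,a'\ge0$ and $S,S'>0$,
\[
|Q(a,S)-Q(a',S')|\le\frac{R}{R+1}\,|\ln S-\ln S'|+(B+R)\,|a-a'| .
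\]
\end{claim}

\begin{proof}
Put $d=|\ln S-\ln S'|$, $\beta=|a-a'|$, $q=Q(a,S)$ and $x=\max\{1,a+Se^{-q}\}$. Let $q^+=q+Rd/(R+1)+(B+R)\beta$. Then $S'e^{-q^+}\le e^{d/(R+1)}Se^{-q}$, and therefore
\[
\max\{1,a'+S'e^{-q^+}\}\le e^{d/(R+1)}x+\beta\le e^{d/(R+1)+\beta}x .
\]
The right-hand side of~\eqref{eq:Q} for $(a',S')$, evaluated at $q^+$, is thus at most
\[
B(a-1)_++B\beta+R\ln x+\frac{Rd}{R+1}+R\beta=q^+ .
\]
Since that right-hand side is nonincreasing, $Q(a',S')\le q^+$. The other direction is symmetric.
\end{proof}

Fix weights $w$ and any vector $a\in\mathbb R_{\ge0}^V$. For $q\in\mathbb R^V$, let
\[
S_q(v)=\sum_{u\in N(v)}\min\{1,w(u)/w(v)\}\,e^{-q(u)} .
\]
We have $|\ln S_q(v)-\ln S_{q'}(v)|\le\|q-q'\|$. By Claim~\ref{claim:Q}, the map $q\mapsto\bigl(Q(a(v),S_q(v))\bigr)_{v\in V}$ is a contraction. Its unique fixed point $q\ge0$ is the \emph{equilibrium} of $(w,a)$. We associate with it the quantities
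\[
z(\{u,v\})=\min\{w(u),w(v)\}\,e^{-q(u)-q(v)},\qquad m(v)=\load_z(v)=S_q(v)e^{-q(v)},
\]
and the \emph{ideal score} $\sigma_{w,a}(v)=\min\{1,a(v)+m(v)\}$. By~\eqref{eq:Q},
\begin{equation}\label{eq:eq}
q(v)=B(a(v)-1)_++R\ln\max\{1,a(v)+m(v)\}.
\end{equation}
In particular, $\sigma_{w,a}(v)<1$ implies $q(v)=0$.

\begin{lemma}\label{lem:feasible}
Let $a$ be the levels of the ideal run on $w$. Every edge has an endpoint with $\sigma_{w,a}(v)=1$, and every vertex satisfies $a(v)+m(v)\le1+4\alpha$.
\end{lemma}

\begin{proof}
If both endpoints of an edge have ideal score below $1$, then both have price $0$. The value of $z$ on that edge is then the weight of its lighter endpoint $v$. So $m(v)\ge1$, a contradiction.

For the second statement, we may assume that $a(v)+m(v)>1+\alpha$. By~\eqref{eq:eq}, $e^{-q(v)}\le\kappa(v)(1+\alpha)^{-R}$, and $e^{-q(u)}\le\kappa(u)$ for all $u$. Inequality~\eqref{eq:sparse} gives $m(v)\le\alpha$. Finally, $a(v)\le1+3\alpha$ by Lemma~\ref{lem:level}.
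\end{proof}

When a vertex becomes heavier, the entire equilibrium may move. The following lemma shows that its own score still cannot rise.

\begin{lemma}\label{lem:mono}
Let $(w,a)$ and $(w',a')$ agree outside $v$, with $a,a'\ge0$. If $w'(v)>w(v)$ and $a'(v)\le a(v)$, then $\sigma_{w',a'}(v)\le\sigma_{w,a}(v)$.
\end{lemma}

\begin{proof}
Mark the quantities of the second equilibrium with primes. Let $\lambda=w'(v)/w(v)>1$, and let $Z(u)=\sum_{f\ni u}z(f)$. Suppose that $\sigma_{w',a'}(v)>\sigma_{w,a}(v)$. Then $\sigma_{w,a}(v)<1$, so $q'(v)\ge0=q(v)$. Also $m'(v)>m(v)$, that is,
\begin{equation}\label{eq:contra}
Z'(v)>\lambda Z(v).
\end{equation}
For $u\ne v$, Equation~\eqref{eq:eq} expresses the price of $u$ as the same nondecreasing function of $Z(u)$ in both equilibria. Hence $(Z'(u)-Z(u))(q'(u)-q(u))\ge0$ for every vertex $u$, including $v$.

For an edge $f$, let $r_f=z'(f)/z(f)$, and let $\lambda_f$ be the factor by which the smaller of its two endpoint weights grows. Then $\lambda_f\in[1,\lambda]$, and $\lambda_f=1$ unless $v\in f$. The definition of $z$ gives $\ln(r_f/\lambda_f)=-\sum_{u\in f}(q'(u)-q(u))$. Multiplying by $z'(f)-z(f)$ and summing, we obtain
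\[
\sum_{f\in E}z(f)(r_f-1)\ln\frac{r_f}{\lambda_f}=-\sum_{u\in V}(Z'(u)-Z(u))(q'(u)-q(u))\le0 .
\]
The terms with $v\notin f$ are nonnegative. For the other terms we use
\begin{equation}\label{eq:scalar}
(r-1)\ln(r/\mu)\ge(1-1/\lambda)(r-\lambda)\qquad\text{for }r>0\text{ and }1\le\mu\le\lambda .
\end{equation}
If $r<1$, the left-hand side of~\eqref{eq:scalar} is positive and the right-hand side is negative. If $r\ge1$, then $\ln(r/\mu)\ge\ln(r/\lambda)\ge1-\lambda/r$, and
\[
(r-1)(1-\lambda/r)-(1-1/\lambda)(r-\lambda)=\frac{(r-\lambda)^2}{\lambda r}\ge0 .
\]
So~\eqref{eq:scalar} holds. Summing it over the edges at $v$, with coefficients $z(f)$, gives $(1-1/\lambda)(Z'(v)-\lambda Z(v))\le0$. This contradicts~\eqref{eq:contra}.
\end{proof}

It remains to bound the errors in the score.

\begin{lemma}\label{lem:error}
\begin{enumerate}
\item[(i)] If $a,a'\ge0$ and $\|a-a'\|\le\delta$, then $\|\sigma_{w,a}-\sigma_{w,a'}\|\le X^{-3}$.
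\item[(ii)] If $a$ is the vector of levels of the ideal run on $w$, then $\|\hat\sigma-\sigma_{w,a}\|\le X^{-3}$. Moreover, $0\le q_i(v)\le5X^3$ for all $i$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ge0$, the function $(a,x)\mapsto\min\{1,a+e^x\}$ is $1$-Lipschitz in each argument. A score therefore changes by at most the change in the level plus the change in the logarithm of the second-stage load.

(i) Let $q$ and $q'$ be the two equilibria. By Claim~\ref{claim:Q}, $\|q-q'\|\le\frac{R}{R+1}\|q-q'\|+(B+R)\delta$. Using~\eqref{eq:params}, we get $\|q-q'\|\le(R+1)(B+R)\delta\le4X^{-4}$. The scores differ by at most $\delta+2\|q-q'\|\le X^{-3}$.

(ii) Let $q$ be the equilibrium of $(w,a)$, and let $d_i=\|q_i-q\|$. Lemma~\ref{lem:feasible} and~\eqref{eq:eq} give $d_0=\|q\|\le B+R\le2X^3$. We have $|\ln\hat S_i(v)-\ln S_q(v)|\le d_i+\delta$. By Lemma~\ref{lem:stable}(i) and Claim~\ref{claim:Q},
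\[
d_{i+1}\le\frac{R}{R+1}(d_i+\delta)+(B+R)\delta\le\frac{R}{R+1}\,d_i+3X^3\delta .
\]
Thus $d_i\le2X^3e^{-i/(R+1)}+6X^{-4}$. This gives the bound on $q_i(v)$, and also $d_{T'}\le8X^{-4}$. The error in the score is at most $\delta+(d_{T'}+\delta)+d_{T'}\le X^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify that $\hat\sigma$ is a good scoring rule. Let $a$ be the levels of the ideal run on $w$. Since $X^{-3}\le\alpha$, Property (S1) follows from Lemmas~\ref{lem:feasible} and~\ref{lem:error}(ii).

For (S2), let $y$ be the sum of $z$ and all the increments~\eqref{eq:flow} of the ideal run. Then $\load_y(v)=\ell_T(v)+m(v)$. By Lemmas~\ref{lem:level}, \ref{lem:feasible} and~\ref{lem:error}(ii),
\[
\hat\sigma(v)-4\alpha\le a(v)+m(v)-3\alpha\le\load_y(v)\le a(v)+m(v)\le1+4\alpha .
\]

For (S3), let $w'$ be obtained by increasing the weight of $v$. Let $a'$ be its ideal levels and $\hat\sigma'$ its computed scores. Define $a''(u)=a(u)$ for $u\ne v$, and $a''(v)=\min\{a(v),a'(v)\}$. By Lemma~\ref{lem:stable}(ii), $\|a''-a'\|\le\delta$. We apply Lemmas~\ref{lem:error}(ii), \ref{lem:error}(i), \ref{lem:mono} and~\ref{lem:error}(ii), in this order:
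\[
\hat\sigma'(v)\le\sigma_{w',a'}(v)+X^{-3}\le\sigma_{w',a''}(v)+2X^{-3}\le\sigma_{w,a}(v)+2X^{-3}\le\hat\sigma(v)+3X^{-3}.
\]
As $3X^{-3}\le1/X\le\alpha/L$, Property (S3) holds. Theorem~\ref{thm:template} now gives monotonicity and the approximation ratio.

The algorithm takes $T+T'+2$ rounds, where $T=O(1+\log_K\Delta)=O(\log\Delta/\log\log\Delta)$. We have $M=O(\sqrt{\log\Delta})$, $A=O(\eps^{-2}\log^{5/8}\Delta)$ and $X=O(\eps^{-3}\log\Delta)$. Hence $R=O(\eps^{-1}(A+M\ln X))=O(\eps^{-3}\log^{5/8}\Delta)$, and
\[
T'=O\bigl(\eps^{-3}\log^{5/8}\Delta\cdot\log(\eps^{-1}\log\Delta)\bigr)=O\bigl(\eps^{-4}\log^{2/3}\Delta\bigr).
\]
A message of the first stage is a multiple of $1/\Delta$ in $[0,1]$. A message of the second stage is a multiple of $X^{-10}$ in $[0,5X^3]$. Both can be encoded in $O(\log(\Delta/\eps))$ bits.
\end{proof}

\section{A mechanism with payments}\label{sec:pay}

A selected vertex with true cost $c$ and payment $\pi$ has utility $\pi-c$. A vertex that is not selected is paid nothing and has utility $0$. A mechanism is \emph{truthful} if bidding $c$ maximizes the utility, whatever the other bids are. It is \emph{truthful in expectation} if bidding $c$ always maximizes the expected utility over the coins of the mechanism.

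Fix all the bids except that of a non-isolated vertex $v$. The threshold in~\eqref{eq:rule} is negative for sufficiently small bids and exceeds $1$ for sufficiently large ones. By monotonicity, there is a power $\tau(v)$ of $1+\alpha$ such that $v$ is selected exactly when $b(v)\le\tau(v)$. With long messages, $v$ can compute $\tau(v)$, as observed in~\cite{HR24}. With short messages, we avoid computing it by perturbing the bids, following the method of~\cite{BKS15}.

\begin{theorem}\label{thm:pay}
Let $\eps\in(0,1]$ and let $\Delta$ be known. The following mechanisms for MWVC exist. Both compute the cover and the payments within the round bound of Theorem~\ref{thm:main}, and both pay every selected vertex at least its bid.
\begin{enumerate}
\item In LOCAL, a deterministic truthful mechanism with ratio $2+\eps$.
\item In CONGEST, for costs and bids in a known interval $[1,W]$ and with $W,\Delta,1/\eps\le n^{O(1)}$, a randomized mechanism that is truthful in expectation, always outputs a vertex cover, and has expected ratio $2+\eps$.
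\end{enumerate}
\end{theorem}

\begin{proof}
For the first mechanism, each vertex collects the neighborhood on which its output depends, finds $\tau(v)$ by simulation, and is paid $\tau(v)$ if selected. Its bid only chooses between the utilities $\tau(v)-c$ and $0$, and the bid $c$ obtains the larger one.

For the second mechanism, let $g=1+\ceil{5/\eps}$. A vertex with bid $b$ independently draws $\xi\ge1$ with $\Pr[\xi>x]=x^{-g}$ for $x\ge1$, and sets $\tilde b=\min\{b\xi,W\}$. We run Algorithm~\ref{alg} once, on the bids $\tilde b$ and with parameter $\eps/2$. A selected vertex is paid
\[
\pi=\frac{gb+\tilde b^{\,g+1}/b^{\,g}}{g+1}\ \ge\ b .
\]
This requires no further communication. Since $\tilde b\in[1,W]$, all messages have $O(\log n)$ bits. Let $C^*$ be an optimal cover for the bids $b$. As $\mathbb E[\xi]=g/(g-1)\le1+\eps/5$,
\[
\mathbb E[b(C)]\le\mathbb E[\tilde b(C)]\le(2+\eps/2)\,\mathbb E[\tilde b(C^*)]\le(2+\eps/2)(1+\eps/5)\,b(C^*)\le(2+\eps)\,b(C^*).
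\]

To prove truthfulness, condition on the perturbed bids of the other vertices. This fixes $\tau=\tau(v)$. The variable $\tilde b$ has density $gb^gx^{-g-1}$ on $[b,W)$ and an atom of mass $(b/W)^g$ at $W$. If $\tau\ge W$, then $v$ is always selected, and its expected payment is $(gb+g(W-b)+W)/(g+1)=W$ for every bid. If $\tau<W$, then its expected utility $U(b)$ is $0$ for $b\ge\tau$. For $b\le\tau$, integration gives
\[
U(b)=\frac{g}{g+1}\Bigl(\tau-\frac{b^{g+1}}{\tau^g}\Bigr)-c\Bigl(1-\frac{b^g}{\tau^g}\Bigr),
\qquad U'(b)=\frac{g\,b^{g-1}(c-b)}{\tau^g}.
\]
So $U$ is continuous, nondecreasing for $b\le c$ and nonincreasing for $b\ge c$. It is therefore maximized at $b=c$.
\end{proof}

\appendix
\section{The algorithm of~\cite{BEKS18} is not monotone}\label{app:example}

For $\Delta\le16$ and $\eps=2/3$, that algorithm works as follows. A vertex is at level $1$ while its residual weight exceeds $b(v)/2$, and then at level $2$ while it exceeds $b(v)/4$. After that it joins the cover. At level $i$, it offers a total of $2^{-i}b(v)$, split evenly among its remaining neighbors of lowest level. It accepts offers greedily, in an arbitrary order, from the rest of its residual weight. Accepted amounts are deducted at both endpoints. A vertex that has not joined is rejected once all its neighbors have joined.

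Take a path $v_1v_2v_3v_4$ with bids $404,\ x,\ 1260,\ 2600$. Attach $3$, $4$ and $3$ leaves of bid $1$ to $v_2$, $v_3$ and $v_4$, respectively. Let $v_3$ answer $v_2$ before $v_4$. For both values of $x$ below, all the added leaves join the cover in the first iteration.

If $x=1000$, the residual weights on the path are then $102,\ 490,\ 621,\ 2167$, at levels $2,2,2,1$. In the second iteration, $v_2$ offers $125$ to each of $v_1$ and $v_3$, which accept $1$ and $125$. It also accepts $101$ from $v_1$, while $v_3$ makes its offer only to $v_4$. The residual weights of $v_1$ and $v_3$ drop to $0$, and that of $v_2$ is $263>250$. So $v_2$ is rejected.

If $x=1010$, the residual weights after the first iteration are $101,\ 498,\ 620,\ 2167$, and $v_1$ joins the cover at once. Then $v_2$ offers all of $252.5$ to $v_3$, which accepts. The residual weight of $v_2$ becomes $245.5\le252.5$. So $v_2$ is selected.

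\begin{thebibliography}{99}\small

\bibitem{AT01} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.

\bibitem{BKS15} M.~Babaioff, R.~D. Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 62(2), 2015.

\bibitem{BCS17} R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman. A distributed $(2+\eps)$-approximation for vertex cover in $O(\log\Delta/\eps\log\log\Delta)$ rounds. \emph{J. ACM}, 64(3), 2017.

\bibitem{BE81} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms}, 2(2), 1981.

\bibitem{BE85} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{BEKS18} R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman. A deterministic distributed $2$-approximation for weighted vertex cover in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds. arXiv:1804.01308, 2018.

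\bibitem{BEKS19} R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman. Optimal distributed covering algorithms. arXiv:1902.09377, 2019.

\bibitem{CPSV18} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Mathematics of Computation}, 87, 2018.

\bibitem{DP26} P.~Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.

\bibitem{EGG07} E.~Elkind, L.~A. Goldberg, and P.~W. Goldberg. Frugality ratios and improved truthful mechanisms for vertex cover. In \emph{EC}, 2007. arXiv:cs/0606044.

\bibitem{HL10} J.~D. Hartline and B.~Lucier. Bayesian algorithmic mechanism design. In \emph{STOC}, 2010.

\bibitem{HMV13} A.~Hassidim, Y.~Mansour, and S.~Vardi. Local computation mechanism design. arXiv:1311.3939, 2013.

\bibitem{HR24} J.~Hirvonen and S.~Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788, 2024.

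\bibitem{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

\bibitem{MS20} P.~Milgrom and I.~Segal. Clock auctions and radio spectrum reallocation. \emph{J. Political Economy}, 128(1), 2020.

\bibitem{Mye81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{PR01} A.~Panconesi and R.~Rizzi. Some simple distributed algorithms for sparse networks. \emph{Distributed Computing}, 14(2), 2001.

\end{thebibliography}
\end{document}
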